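# An Exact Robust Stability Condition for Linearly Controlled, Current-Limited Inverters in Transformer-Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverter must limit the magnitude of its current, and its controller must be chosen without knowing the network it will join. Joswig-Jones and Zhang gave a sufficient stability condition for one such inverter, with a static gain, on an infinite bus. We ask which collections of inverters and lines can be interconnected freely.

We answer this in a continuous-time dq model in which every device has a series inductance and every inverter has a stable linear controller, of any order, acting on its own current. Networks can have any size and may contain ideal transformers. We prove that all these networks are globally asymptotically stable, at all setpoints strictly inside the limits and for some positive tolerance on resistances and inductances, if and only if the device impedances share a Zames–Falb–Popov multiplier. The main step is necessity. When no multiplier exists, we construct a finite network, within any prescribed tolerance, that stays stuck or oscillates forever. For static gains the condition reduces to the small-timestep form of the Joswig-Jones–Zhang condition. We also give an inverter that is globally stable on a line of any length but oscillates in a small-signal stable network, with arbitrarily small parameter errors.

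## I. INTRODUCTION

A growing share of generation reaches the grid through inverters. Their controllers are designed separately, often by different manufacturers, and then operate together in networks that the designers never see. An operator therefore needs a requirement on each device that guarantees the stability of any interconnection.

For linear models this problem is well studied. Passivity characterizes stability against all passive environments [3], and multiplier and phase conditions give decentralized tests for power networks [4], [5]. After a fault, however, the currents reach their limits, and an inverter may fail to recover [6]. Joswig-Jones and Zhang [1] showed that a single inverter with a static gain recovers if it has a Lyapunov function with circular level sets. They also showed that, for small timesteps, this survives an unknown line impedance. Their follow-up work on safety filters lists networks as future work [2]. Transient stability of networks has been analyzed for particular grid-forming controllers [7], [8].

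A current limiter acts as the subdifferential of a convex function, so the multipliers of O'Shea, Zames and Falb give a sufficient condition [9]–[13]. The necessity of such conditions is a long-standing question [14]. Khong and Su proved necessity against a class of dynamic uncertainties [15]. The closest result to ours is due to Kharitenko and Scherer [16]. In discrete time, they proved necessity when the plant is replicated arbitrarily often and the nonlinearity ranges over a class of high-dimensional maps. In both works the destabilizing operator is chosen to fit the plant. An inverter offers no such freedom, since its nonlinearity is one fixed planar limiter.

In this paper we show that the multiplier condition is exact for this fixed limiter, in continuous time, once the network is unknown. We treat inductive devices with stable linear current controllers, allow ideal transformers, and ask for robustness to arbitrarily small parameter errors. Sufficiency follows the classical method of [12], [13]. For necessity we use multiplier duality [17] and, as in [16], pass from a dual solution to periodic signals. The new step is to realize these signals in a finite circuit, as a wave that travels through a ring of inverters. We make no claim about necessity for a single scalar loop or for networks without transformers.

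## II. SYSTEM MODEL

### A. Model

Currents and voltages are vectors in $\mathbb R^2$, written in a dq frame rotating at frequency $\omega_0$. A *catalogue* is a finite list of device types with impedances

$$Z_j(s)=L_jsI+H_j(s),\qquad L_j>0. \tag{1}$$

Here $H_j$ is a proper real rational $2\times2$ matrix, realized with a Hurwitz state matrix. Some types, including type 1, are *inverters* and have a current limiter. The others have none.

Let $J$ be a rotation by $90^\circ$. An *RL line* has $H=RI+\omega_0LJ$ with $R>0$. The inverter of [1], with control $u=u^*-K(s)(x-x^*)$ and grid voltage $E$, has

$$H=RI+\omega_0LJ+\operatorname{diag}(\sqrt2,\sqrt2E)\,K(s).$$

A device is *within tolerance* $\varepsilon<\min_jL_j$ if its impedance is $Z_j(s)+(r+\ell s)I$ with $|r|,|\ell|\le\varepsilon$.

We write $\partial=d/dt$, $\operatorname{He}X=(X+X^*)/2$ and $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$. Matrices carry the Frobenius inner product. For signals, $\|\cdot\|$ is the $L^2$ norm and $\|\xi\|_{H^1}^2=\|\xi\|^2+\|\dot\xi\|^2$. The constant $C$ may change from line to line.

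### B. Current Saturation

Branch $b$ has current $x_b$, setpoint $x_b^*$ and error $e_b=x_b-x_b^*$. The deviation of its voltage drop from the operating point is

$$v_b=Z_b(\partial)e_b+w_b .$$

In an inverter, $|x_b|\le1$ and the limiter supplies the radial voltage needed to enforce this bound. That is, $w_b=\lambda_bx_b$ with $\lambda_b\ge0$, and $\lambda_b=0$ when $|x_b|<1$. In other branches $w_b=0$. Setpoints are *feasible* if $|x_b^*|<1$ for every inverter.

For one inverter with a static gain on an infinite bus, the projected Euler discretization of this model is the system $x_{t+1}=\operatorname{sat}(Ax_t+Bu_t)$ of [1].

### C. Network Model

A *network* with $m$ loops consists of finitely many branches and vectors $c_b$ that span $\mathbb R^m$. With loop currents $\xi\in\mathbb R^{2\times m}$, Kirchhoff's laws are

$$e_b=\xi c_b,\qquad \sum_bv_bc_b^\top=0 .$$

For an ordinary circuit the entries of $c_b$ are $0$ or $\pm1$. General real entries describe ideal multiwinding transformers. Constant voltage sources and constant current loads only fix the operating point.

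For feasible setpoints, the convex set

$$\mathcal C=\{\xi:\ |x_b^*+\xi c_b|\le1\text{ for all inverters }b\}$$

contains $0$ in its interior. Its normal cone $\mathcal N_{\mathcal C}$ is therefore the sum of the normal cones of the individual constraints, and the dynamics are

$$\mathcal Z(\partial)\xi+W=0,\qquad W\in\mathcal N_{\mathcal C}(\xi),\qquad \mathcal Z(s)\xi=\sum_bZ_b(s)\,\xi\, c_bc_b^\top. \tag{2}$$

In the metric of the inductance matrix $\sum_bL_bc_bc_b^\top\succ0$, this is a Lipschitz perturbation of a subgradient flow. It has a unique solution, locally in $H^1$, for each initial state with $\xi(0)\in\mathcal C$ and each locally square-integrable forcing [18, Ch. III].

For almost every $t$, the point $\xi(t)$ maximizes $\langle W(t),\cdot\rangle$ over $\mathcal C$. Hence

$$\langle W,\xi\rangle\ge0,\qquad\langle W(t),\xi(t)-\xi(t+\tau)\rangle\ge0,\qquad\langle W,\dot\xi\rangle=0. \tag{3}$$

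## III. NETWORK STABILITY

A *multiplier* is a finite sum

$$M(s)=a_0+\gamma s+\sum_ka_k(1-e^{\tau_ks}),\qquad a_0,a_k\ge0,\quad\gamma,\tau_k\in\mathbb R .$$

Constant trajectories count as periodic below.

**Theorem 1.** *For a catalogue as in Section II, the following are equivalent.*

*(a) For some $\varepsilon>0$, every network of devices within tolerance $\varepsilon$ is globally asymptotically stable at all feasible setpoints.*

*(b) For some $\varepsilon>0$, no such network has a nonzero periodic trajectory at any feasible setpoints.*

*(c) There are a multiplier $M$ and $\delta>0$ such that*

$$\operatorname{He}\big(\overline{M(i\omega)}\,Z_j(i\omega)\big)\succeq\delta(1+\omega^2)I\quad\text{for all }j\text{ and all }\omega\in\mathbb R. \tag{4}$$

*In that case, for small $\varepsilon$, voltage disturbances $d_b\in L^2$ in series with the branches of a network at rest give $\sum_b\|e_b\|_{H^1}^2\le C\sum_b\|d_b\|^2$. The constant depends only on the catalogue.*

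The idea behind necessity is as follows. When (4) fails, there are periodic currents on which the devices jointly supply power, with the timing that a limiter can absorb. We give shifted copies of a few waveforms to many inverters, so that they reach their limits one after another. Transformers then let the reaction voltages of the limiters balance the voltages of the devices.

### A. Sufficiency

*Proof of Theorem 1, (c)⇒(a)⇒(b):* The second implication is immediate, so assume (c). Taking $\omega=0$ and $\omega\to\infty$ in (4) gives $a_0>0$ and $\gamma>0$. Since $|M(i\omega)|\le C(1+|\omega|)$, all devices within a small tolerance satisfy (4) with $\delta/2$.

We have $\operatorname{Re}M\ge a_0$ and $\omega\operatorname{Im}M\ge\gamma\omega^2-C|\omega|$. So for small $\sigma>0$, the impedance $(1+\sigma s)I$ also satisfies (4), with another positive constant. Fix a network and put

$$\mathcal Z_\lambda=(1-\lambda)(1+\sigma s)\mathrm{Id}+\lambda\mathcal Z,\qquad0\le\lambda\le1 .$$

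Consider $\mathcal Z_\lambda(\partial)\xi+W=d$, started from rest, with $d\in L^2(0,\infty)$. Extend all signals by zero to negative times.

If $\xi\in H^1$, then $W\in L^2$, and (3) gives $\int\langle W,M(\partial)\xi\rangle\ge0$. Pairing the equation with $M(\partial)\xi$ and using Parseval's identity yields

$$\|\xi\|_{H^1}\le C_0\|d\|, \tag{5}$$

with $C_0$ independent of $\lambda$.

Call $\lambda$ *good* if $\xi\in H^1$ for every $d$. The value $0$ is good, as we see by pairing with $\xi+\sigma\dot\xi$ on finite intervals. Suppose $\lambda$ is good. A solution for $\lambda'$ also solves the equation for $\lambda$, with forcing $d+(\mathcal Z_\lambda-\mathcal Z_{\lambda'})(\partial)\xi$. By causality and (5),

$$\|\xi\|_{H^1(0,t)}\le C_0\|d\|+C|\lambda-\lambda'|\,\|\xi\|_{H^1(0,t)} .$$

Every $\lambda'$ within a fixed distance of $\lambda$ is therefore good, and so $1$ is good. For $d=\sum_bd_bc_b^\top$, the same pairing now gives

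$$\frac\delta2\sum_b\|e_b\|_{H^1}^2\le\sum_b\int\langle d_b,M(\partial)e_b\rangle ,$$

which proves the disturbance bound.

Now take any initial state. Precede the trajectory by a straight path from $0$ to $\xi(0)$, with $W=0$. The result is a solution from rest whose forcing is bounded and decays exponentially, because the internal states of the $H_b$ are stable. Thus $\xi\in H^1$, so $\xi$ and the internal states tend to zero.

The same proof applies with the limiters removed. The linear system that governs a neighborhood of the setpoint is therefore asymptotically stable, which gives Lyapunov stability. ∎

### B. Networks that do not recover

Let $\tilde Z_j$ be finitely many impedances of the form (1), the first belonging to an inverter. Fix a period $T$ and a degree $n\ge0$, and put $\omega_k=2\pi k/T$.

A *spectrum* is a family $P=(P_{jk})_{|k|\le n}$ of Hermitian $2\times2$ matrices with $P_{j,-k}=\overline{P_{jk}}$. Its *profile* is the real trigonometric polynomial

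$$f_P(\tau)=-\sum_{j,k}\operatorname{tr}\big(\tilde Z_j(i\omega_k)P_{jk}\big)e^{-i\omega_k\tau}.$$

We call $f$ *peaked* if $f(0)>0$ and, when $n\ge1$, there is $a>0$ with $f(0)-f(\tau)\ge a\tau^2$ for $|\tau|\le T/2$.

**Lemma 1.** *Suppose all $P_{jk}\succ0$ and $f_P$ is peaked. If $n\ge1$, suppose also that some spectrum $Q$ has $f_Q'(0)\ne0$. Then a finite network of the devices $\tilde Z_j$, with feasible setpoints, has a nonzero $T$-periodic trajectory.*

*Proof:* **Step 1: the intended motion.** Let $\mathcal E$ be the space of $\mathbb R^2$-valued trigonometric polynomials of period $T$ and degree at most $n$, with the mean-square inner product. Identify it with $\mathbb R^m$ by an orthonormal basis, and let $\mathcal X=\mathbb R^{2\times m}$. Define orthogonal shifts $U_t$ and an element $\eta\in\mathcal X$ by

$$(U_tc)(\tau)=c(\tau+t),\qquad\eta c=c(0).$$

Under the motion $\xi^0(t)=\eta U_t$, a branch with vector $c\in\mathcal E$ has error $c(t)$.

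For $\nu\in\mathcal X$ put $\nu(\tau)=\nu(\eta U_\tau)^\top$ and $f_\nu(\tau)=\operatorname{tr}\nu(\tau)$. This identifies $\mathcal X$ with the $2\times2$ matrix trigonometric polynomials of degree at most $n$. It sends $pc^\top$ to $p\,c(\tau)^\top$.

Let $P_j$ act on $\mathcal E$ by multiplying the Fourier coefficient $\hat c_k$ by $P_{jk}$. This operator is symmetric and commutes with the shifts. Put $\mathcal Z_P(s)\xi=\sum_j\tilde Z_j(s)\xi P_j$. In periodic steady state,

$$\mathcal Z_P(\partial)\xi^0=-\nu_PU_t,\qquad\text{where }\ \nu_Pc=-\sum_{j,k}\tilde Z_j(i\omega_k)P_{jk}\hat c_k . \tag{6}$$

By Parseval's identity, $f_{\nu_P}=f_P$.

**Step 2: contacts.** A *contact* is a pair $(x^*,c)\in\mathbb R^2\times\mathcal E$ such that $|x^*|<1$, $|x^*+c(\tau)|\le1$ for all $\tau$, and $p=x^*+c(0)$ is a unit vector. Its *reaction* is $pc^\top$. We claim that every $\nu$ with $f=f_\nu$ peaked is a positive combination of three reactions.

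Take pairwise nonparallel unit vectors $p_1,p_2,p_3$. The matrices $p_lp_l^\top$ span the symmetric matrices, so the matrices $p_l(Jp_l)^\top$ span the traceless ones. Hence there are scalar trigonometric polynomials $g_l$ with

$$\nu(\tau)=\sum_{l=1}^3p_l\big(\tfrac13f(\tau)p_l+g_l(\tau)Jp_l\big)^\top .$$

Set $c_l=\alpha(\tfrac13fp_l+g_lJp_l)$ and $x_l^*=p_l-c_l(0)$. Then

$$|x_l^*|^2=1-\tfrac23\alpha f(0)+O(\alpha^2),$$

$$|x_l^*+c_l(\tau)|^2=1-\tfrac23\alpha\big(f(0)-f(\tau)\big)+|c_l(\tau)-c_l(0)|^2 .$$

The last term is $O(\alpha^2\tau^2)$, and it is zero if $n=0$. So these pairs are contacts for small $\alpha>0$, which proves the claim.

The elements with peaked profile form an open subset of $\mathcal X_0=\{\nu:f_\nu'(0)=0\}$. Choose a simplex in this subset with $\nu_P$ in its interior, and apply the claim to its vertices. This gives a fixed finite list of contacts.

For $u\in\mathcal X$ define

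$$\theta(u)=-f_u'(0)/f_Q'(0),\qquad\nu^u=\nu_{P+\theta(u)Q}+u\in\mathcal X_0 .$$

If $n=0$, take $Q=0$ and $\theta=0$. There is $u_0>0$ such that, for $|u|\le u_0$, the spectrum $P+\theta(u)Q$ is positive definite and $\nu^u$ lies in the simplex.

Let $h=T/N$. For each contact $(x^*,c)$ in the list, take $N$ inverters of the first type with setpoint $x^*$ and vectors $c,U_hc,\dots,U_{(N-1)h}c$. Let $\mathcal C_N$ be their constraint set. It is invariant under $\xi\mapsto\xi U_h$, and it contains $\xi^0(t)$ for all $t$.

For $\xi\in\mathcal C_N$, each contact satisfies $p^\top(x^*+\xi c)\le1=p^\top(x^*+\eta c)$. Since $\nu^u$ is a nonnegative combination of reactions,

$$\langle\nu^u,\xi-\eta\rangle\le0\qquad\text{for }\xi\in\mathcal C_N,\ |u|\le u_0. \tag{7}$$

**Step 3: an exact periodic solution.** In this step norms are averaged over a period, and constants do not depend on $N$. For $T$-periodic $y\in L^2$ and $\theta$ in the above range, consider the damped problem

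$$\big(\mathcal Z_{P+\theta Q}(\partial)+\rho\big)\xi+W=\rho y,\qquad W\in\mathcal N_{\mathcal C_N}(\xi). \tag{8}$$

Measure the difference of two solutions by its magnetic energy plus quadratic Lyapunov functions for the internal states. For large $\rho$ this quantity decays exponentially, since the normal cone is monotone. The period map is then a contraction, so (8) has a unique periodic solution.

The derivative term is skew on periodic signals, and the remaining terms are bounded. We can therefore also fix $\rho$ so that, for all periodic $\xi\in H^1$,

$$\big\langle(\mathcal Z_{P+\theta Q}(\partial)+\rho)\xi,\xi\big\rangle\ge\|\xi\|^2. \tag{9}$$

Pairing (8) with $\xi$ and then with $\dot\xi$ gives $\|\xi\|_{H^1}\le C\|y\|$. Applying (9) to differences shows that $\xi\in L^2$ depends continuously on $(y,\theta)$.

For a signal $y$, write $\tilde y(t)=y(t)U_{-t}$, and let $\bar y$ be the mean of $\tilde y$. Define the closed bounded convex set

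$$\mathcal Y=\{y\in L^2:\ \tilde y\text{ is }h\text{-periodic},\ \ \rho|\bar y-\eta|\le u_0,\ \ \|\tilde y-\bar y\|\le1\}.$$

For $y\in\mathcal Y$, put $u=\rho(\bar y-\eta)$. Let $\xi=\Phi(y)$ be the periodic solution of (8) with $\theta=\theta(u)$.

By symmetry and uniqueness, $\tilde\xi$ is $h$-periodic. The $H^1$ bound then gives

$$\sup_t|\tilde\xi(t)-\bar\xi|\le Ch. \tag{10}$$

From (6) and (8),

$$\big(\mathcal Z_{P+\theta Q}(\partial)+\rho\big)(\xi-\xi^0)=\big(\rho(\tilde y-\bar y)+\nu^u\big)U_t-W .$$

Pair this with $\xi-\xi^0$. Since $\xi^0(t)\in\mathcal C_N$, we have $\langle W,\xi-\xi^0\rangle\ge0$. So (9) gives

$$\|\xi-\xi^0\|^2\le\rho\langle\tilde y-\bar y,\tilde\xi-\bar\xi\rangle+\langle\nu^u,\bar\xi-\eta\rangle\le Ch .$$

The last inequality uses (10), together with (7) at the point $\xi(0)=\tilde\xi(0)$.

For large $N$, the map $\Phi$ thus sends $\mathcal Y$ into itself. It is continuous, and its image is precompact by the $H^1$ bound. Schauder's theorem gives a fixed point, at which the terms containing $\rho$ in (8) cancel:

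$$\mathcal Z_{P+\theta Q}(\partial)\xi+W=0,\qquad W\in\mathcal N_{\mathcal C_N}(\xi). \tag{11}$$

This solution is close to $\xi^0$, so it is nonzero.

**Step 4: the network.** Let $S$ be the sum of $c_bc_b^\top$ over the contact branches. Choose $\kappa$ so large that

$$R_1=\kappa(P_1+\theta Q_1)-S,\qquad R_j=\kappa(P_j+\theta Q_j)\quad(j>1)$$

are positive definite throughout the range of $\theta$. These matrices commute with $U_h$.

Add *auxiliary* branches of type $j$ with setpoint zero. Their vectors are the columns of $R_j^{1/2}/\sqrt{NN'}$, each taken with all $N$ shifts and repeated $N'$ times. Their outer products sum to $R_j$.

For large $N'$, the auxiliary currents stay below $1/2$ along every signal in $\Phi(\mathcal Y)$, so their limiters are inactive. The loop impedance of the whole network is $\kappa\mathcal Z_{P+\theta Q}$. Multiplying (11) by $\kappa$ gives (2). ∎

### C. Necessity

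*Proof of Theorem 1, (b)⇒(c):* Let $\tilde Z_j$ run over the corner devices $Z_j+(\pm\varepsilon\pm\varepsilon s)I$, listed with an inverter first. By (b), no spectrum satisfies the hypotheses of Lemma 1.

**Step 1: zero frequency.** Suppose $v^\top\tilde Z_j(0)v<0$ for some $j$ and some real $v$. Take $n=0$, $P_{j0}=vv^\top+\alpha I$, and $\alpha I$ for the other types. For small $\alpha>0$ the profile is a positive constant, a contradiction. Hence

$$\operatorname{He}Z_j(0)\succeq\varepsilon I\quad\text{for all }j. \tag{12}$$

**Step 2: separation.** Let $\mathcal F$ be the convex cone of real Schwartz functions

$$f(\tau)=-\sum_j\int\operatorname{tr}\big(\tilde Z_j(i\omega)P_j(\omega)\big)e^{-i\omega\tau}\,d\omega,$$

where $P_j(\omega)\succeq0$ is smooth and compactly supported, with $P_j(-\omega)=\overline{P_j(\omega)}$. Put

$$\Gamma f(\tau)=(1+\tau^{-2})\big(f(0)-f(\tau)\big)+f'(0)/\tau .$$

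This function is continuous on $\overline{\mathbb R}$, with values $-f''(0)/2$ at $0$ and $f(0)$ at $\infty$. We claim that there are $\gamma\in\mathbb R$ and a finite measure $\mu\ge0$ on $\overline{\mathbb R}$, not both zero, such that

$$\gamma f'(0)+\int\Gamma f\,d\mu\le0\qquad\text{for all }f\in\mathcal F. \tag{13}$$

If $f'(0)$ does not take both signs on $\mathcal F$, take $\mu=0$ and $\gamma=\pm1$. Otherwise, fix $f_\pm\in\mathcal F$ with $\pm f_\pm'(0)>0$.

Suppose some $f\in\mathcal F$ has $f'(0)=0$ and $\Gamma f>0$. Then for some $a>0$,

$$f(0)\ge a,\qquad f(0)-f(\tau)\ge a\tau^2/(1+\tau^2).$$

By Poisson summation, $f^T=\sum_{l\in\mathbb Z}f(\cdot+lT)$ is the profile of the spectrum $\frac{2\pi}TP_j(\omega_k)$. Moreover, $f^T-f\to0$ in $C^2[-T/2,T/2]$ as $T\to\infty$. The same holds for $f_\pm$.

Choose a degree $n\ge1$ that covers all three spectra. Add a very small positive multiple of $I$ to each matrix in the spectrum of $f^T$. Then add a nonnegative multiple of $f_+^T$ or $f_-^T$ to make the derivative at $0$ vanish. The resulting profile is $f+g$ on $[-T/2,T/2]$, where $g'(0)=0$ and $\|g\|_{C^2}\to0$. Since

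$$|g(\tau)-g(0)|\le3\|g\|_{C^2}\,\tau^2/(1+\tau^2),$$

this profile is peaked for large $T$. Lemma 1 applies, with $Q$ the spectrum of $f_+^T$, and contradicts (b).

The cone $\{\Gamma f:f\in\mathcal F,\ f'(0)=0\}$ therefore misses the open cone of positive functions in $C(\overline{\mathbb R})$. The Hahn–Banach theorem gives a probability measure $\mu$ that is nonpositive on it.

The pairs $(f'(0),\int\Gamma f\,d\mu)$ form a convex cone in the plane. This cone misses the positive vertical ray and has points on both sides of the vertical axis. It therefore lies on or below a nonvertical line through the origin, which proves (13).

**Step 3: a generalized multiplier.** Define

$$M_\tau(s)=(1+\tau^{-2})(1-e^{\tau s})+s/\tau,\qquad M_0(s)=-s^2/2,\qquad M_\infty=1 .$$

Then $\operatorname{Re}M_\tau(i\omega)\ge0$ and $|M_\tau(i\omega)|\le2+\omega^2/2$. The function

$$\psi(\omega)=i\gamma\omega+\int M_\tau(i\omega)\,d\mu(\tau), \tag{14}$$

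which has the Lévy–Khintchine form, is continuous and not identically zero.

The left side of (13) equals $-\sum_j\int\bar\psi\operatorname{tr}(\tilde Z_jP_j)\,d\omega$. Localizing $P_j$ gives $\operatorname{He}(\bar\psi\tilde Z_j)\succeq0$. Taking the worst corner, we obtain

$$\operatorname{He}(\bar\psi Z_j)\succeq\varepsilon\big(\operatorname{Re}\psi+|\omega\operatorname{Im}\psi|\big)I. \tag{15}$$

We may assume that $\psi(\omega)\neq0$ for $\omega\ne0$. To see this, suppose $\psi(\omega_1)=0$ with $\omega_1\ne0$. The real part shows that $\mu$ is carried by the nonzero multiples of $2\pi/\omega_1$. The imaginary part shows that $\psi$ has no linear term, so $\psi$ is $\omega_1$-periodic. Using (15) at $\omega+l\omega_1$ with $l\to\pm\infty$ gives $\operatorname{Im}\psi\equiv0$. Since $\operatorname{Re}\psi>0$ on a dense set, $\operatorname{He}Z_j\succeq\varepsilon I$ at all frequencies. We can then replace $\psi$ by $1$.

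By (1) and (12), the matrix $\operatorname{He}((1-i\omega)Z_j)$ is at least a positive multiple of $(1+\omega^2)I$, both near $\omega=0$ and for large $|\omega|$. On the remaining compact set, the right side of (15) is bounded away from zero.

Hence, for small $\alpha>0$, the function $\psi+\alpha(1+i\omega)$ satisfies (4) in place of $M(i\omega)$. It again has the form (14). Lemma 2 in the Appendix replaces it by a multiplier. ∎

### D. Stability with an unknown grid

The networks above tie inverter currents to one another and use constant current loads. Neither feature is needed when lines are available. Call a network a *grid* if the vectors $c_b$ of its inverters are linearly independent. Each inverter can then inject its own current, and all setpoints are consistent with Kirchhoff's current law without current loads.

**Theorem 2.** *If the catalogue contains an RL line, Theorem 1 remains true with (a) and (b) restricted to grids. These grids may still contain ideal transformers.*

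*Proof of Theorem 2:* It suffices to prove Lemma 1 for grids, using extra lines. Fix $N$ so large that every $\Phi(y)$ satisfies the two inequalities defining $\mathcal Y$ with their right sides halved. Fix $\kappa$ and $N'$ as in Step 4.

Give each inverter a new loop current $\chi_b$, which flows through a new RL line, and change its error to $e_b=\xi c_b+\beta\chi_b$. For $\beta>0$ this network is a grid.

Consider its loop equations for $X=(\xi,\chi)$, with $\kappa\rho(\xi-y)$ added to the equation for $\xi$. Impose only the limits of the contact branches, and call their constraint set $\mathcal C^\beta$. At $\beta=0$ we have $\kappa$ times (8), together with decoupled lossy lines. The periodic solution is $X_0=(\Phi(y),0)$.

The contraction and coercivity estimates of Step 3 come from definite quadratic forms. They therefore persist for small $\beta$, uniformly in $\theta$. So there is a unique periodic solution $X_\beta$, bounded in $H^1$ and continuous in $y$. The shift by $h$ permutes the branches, so its $\xi$-component keeps the required symmetry.

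We have $X_0(t)\in\mathcal C^\beta$. Because the setpoints are interior, we also have $(1-C\beta)X_\beta(t)\in\mathcal C^0$. Test the two normal cone inequalities with these points and add them. Coercivity gives

$$\|X_\beta-X_0\|^2\le C\beta\qquad\text{uniformly in }y\in\mathcal Y .$$

For small $\beta$, the map from $y$ to the $\xi$-component of $X_\beta$ thus sends $\mathcal Y$ into itself and has a nonzero fixed point. By the $H^1$ bound, $X_\beta\to X_0$ uniformly in time. The auxiliary inverters therefore remain unsaturated. ∎

## IV. CONTROLLER DEVELOPMENT

For fixed controllers, (4) is convex in $M$. For fixed $M$, it is convex in each $K(s)$ and involves one device at a time. An operator can thus publish one multiplier, and each manufacturer can impose (4) when fitting a controller to model predictive control data, as in [1]. By Theorem 1, every catalogue with property (a) meets a requirement of this kind.

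Uniform strict passivity, meaning $\operatorname{He}Z_j(i\omega)\succeq aI$ with $a>0$, is sufficient. Indeed, for $M=1+\gamma s$ the left side of (4) is at least $(a+\gamma L_j\omega^2-C\gamma|\omega|)I$, and we can take $\gamma>0$ small. For static gains nothing weaker is possible.

**Corollary 1.** *If every $H_j$ is constant, the conditions of Theorem 1 hold if and only if $H_j+H_j^\top\succ0$ for all $j$.*

*Proof:* Sufficiency was just shown. Necessity is (4) at $\omega=0$. ∎

For the inverter of [1] we have $A-BK=I-\Delta t\,H/L$. So the inequality in Corollary 1 says exactly that $(A-BK)^\top(A-BK)\prec I$ for all small $\Delta t$. In this limit the condition of [1] is both necessary and sufficient for property (a).

Dynamic controllers have more freedom, but little of it lies near the fundamental frequency.

**Corollary 2.** *Suppose the conditions of Theorem 1 hold and the catalogue contains an RL line with parameters $R$ and $L$. Then every device satisfies*

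$$\operatorname{He}Z_j(i\omega)\succeq-\frac{R}{L(\omega_0-|\omega|)}\,\|Z_j(i\omega)\|_2\,I\qquad\text{for }|\omega|<\omega_0 .$$

*Proof:* Let $\vartheta\in(-\pi/2,\pi/2)$ be the argument of $M(i\omega)$. The line impedance has eigenvalues $R+iL(\omega\pm\omega_0)$, so (4) gives $R+L(\omega\pm\omega_0)\tan\vartheta>0$ for both signs. Hence $|\tan\vartheta|<R/(L(\omega_0-|\omega|))$. For device $j$, (4) gives $\operatorname{He}Z_j+\tan\vartheta\operatorname{He}(-iZ_j)\succ0$, and the bound follows. ∎

An inverter that is compatible, in the sense of (a), with lines of arbitrarily large X/R ratio must therefore be passive on this band. On a 60 Hz grid, the band corresponds to phase currents between 0 and 120 Hz.

## V. AN EXAMPLE

We show that infinite-bus tests and small-signal analysis, even together, cannot replace (4). Normalize $\omega_0=1$ and identify $\mathbb R^2$ with $\mathbb C$. For a complex scalar impedance $z$, condition (4) reads $\operatorname{Re}(\bar Mz)\ge\delta(1+\omega^2)$ for all real $\omega$. Take the inverter and the line

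$$z_1(s)=s+i+1-\frac{5/4}{1+8(s-i/2)},\qquad z_2(s)=s+i+R,\quad R>0 .$$

The inverter is not passive, since $z_1(i/2)=-\frac14+\frac32i$.

**Proposition 1.** *For this catalogue and feasible setpoints, the following hold.*

1. *The inverter is globally asymptotically stable on an infinite bus behind the line $\lambda z_2$, for every $\lambda\ge0$.*
2. *All networks within a small enough tolerance are locally asymptotically stable.*
3. *If $R>1/4$, all networks within a small enough tolerance are globally asymptotically stable.*
4. *If $R\le1/12$, then within every positive tolerance some grid has a nonconstant periodic trajectory at some feasible setpoints.*

*Proof:* Put $u=8\omega-4$ and $M=1+s/(1+\lambda)$. Then

$$\operatorname{Re}\big(\bar M(z_1+\lambda z_2)\big)\ge1+\omega+\omega^2-\frac54\cdot\frac{1+|\omega u|}{1+u^2}. \tag{16}$$

For $\omega\ge1/4$, the last fraction is at most $1+\omega^2/4$, so the right side is at least $11\omega^2/16$. For $\omega\le1/4$, we have $|u|\ge2$ and $|\omega|\le|u|/8$. The fraction is then at most $\frac15+\frac18$, while $1+\omega+\omega^2\ge\frac34$. So (4) holds for the single type $z_1+\lambda z_2$, which proves claim 1.

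By (16), the segment joining $z_1(i\omega)$ to $z_2(i\omega)$ avoids the origin. Both endpoints are $i\omega+O(1)$, so its distance from the origin is at least a positive multiple of $1+|\omega|$. Deform each inverter of a linearized network into a line along this segment. An imaginary eigenvalue would give $\sum_bz_b(i\omega)|\xi c_b|^2=0$ with $\xi\ne0$, which is impossible for small tolerances. A network of lines is stable, so claim 2 follows.

The multiplier $M=1+s$ works for $z_1$ by (16). For the line it gives $R+\omega+\omega^2$, which is positive when $R>1/4$. This proves claim 3.

Finally, suppose a common multiplier exists, and write $M(i/2)=a+ib$ with $a>0$. The inverter at $\omega=1/2$ requires $b>a/6$. The line at $\omega=-1/2$ requires $b<2Ra$. These conflict when $R\le1/12$, so Theorem 2 gives a nonzero periodic trajectory. It is nonconstant for small tolerances, because $\operatorname{Re}z_j(0)>0$ and pairing (2) with $\xi$ excludes nonzero equilibria. ∎

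## VI. CONCLUSIONS

For inductive devices with stable linear current controllers and magnitude limiters, we showed that robust global stability over all transformer-coupled networks is equivalent to the existence of one common multiplier. The test is checked device by device. It also bounds the response to square-integrable grid voltage disturbances, independently of the network size.

The necessity proof uses ideal transformers, arbitrarily small parameter errors and networks of unbounded size. We do not know the exact condition for networks without transformers. Controllers with pure integrators, voltage feedback, anti-windup or nonlinear synchronization loops are also not covered.

## APPENDIX

**Lemma 2.** *If a function $\psi$ of the form (14) satisfies (4), then so does some multiplier, possibly with a smaller $\delta$.*

*Proof:* For a multiplier $M$ and a unit vector $v\in\mathbb C^2$, put

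$$G_M(j,\omega,v)=\frac{\operatorname{Re}\big(\overline{M(i\omega)}\,v^*Z_j(i\omega)v\big)}{1+\omega^2}.$$

This function extends continuously to $\omega=\infty$, where it equals $L_j$ times the coefficient of $s$ in $M$. Its domain is compact.

Suppose no $G_M$ is strictly positive. The Hahn–Banach theorem gives a probability measure $\pi$ with $\int G_M\,d\pi\le0$ for every multiplier $M$.

Take $M=s+(1-e^{\tau s})/\tau$ and let $\tau\downarrow0$. The functions $G_M$ are uniformly bounded. They tend to zero at finite $\omega$ and equal $L_j$ at infinity. Hence $\pi$ has no mass at $\omega=\infty$.

At finite $\omega$, define $G_\tau$ and $G_\psi$ by the same formula, using $M_\tau$ and $\psi$. For $\tau\ne0$, including $\tau=\infty$, the function $M_\tau$ is a multiplier. So $\int G_\tau\,d\pi\le0$.

Since the $H_j$ are bounded on the imaginary axis, we have, uniformly for $0<\tau<\infty$,

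$$G_{\pm\tau}=\pm A_\tau+O(1),\qquad A_\tau=\frac{L_j\,\omega(\omega\tau-\sin\omega\tau)}{\tau^2(1+\omega^2)}\ge0 .$$

The inequality for $G_{+\tau}$ gives $\int A_\tau\,d\pi\le C$. Therefore $\int|G_{\pm\tau}|\,d\pi\le C$.

The averages $(G_\tau+G_{-\tau})/2$ are uniformly bounded and tend pointwise to $G_0$ as $\tau\to0$. So $\int G_0\,d\pi\le0$ as well.

We may now apply Fubini's theorem to (14), which gives $\int G_\psi\,d\pi\le0$. This contradicts $G_\psi\ge\delta$. ∎
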